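\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Limit-PAC Lower Bounds for Expected Rewards from Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limit-PAC Lower Bounds from Markov's Inequality}
\institute{}
\maketitle

\begin{abstract}
Statistical model checking can bound an expected reward from below even if the
reward of a single run is unbounded. Budde et al.\ showed that a trimmed sample
mean does so soundly at every sample size and eventually reaches any desired
precision. Their proof rests on the Dvoretzky-Kiefer-Wolfowitz inequality with
Massart's sharp constant. We give a self-contained proof of the same theorem,
with the same constants, in about one page. It needs no confidence band,
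martingale, or maximal inequality. Soundness follows from a tangent to a concave
function and one use of Markov's inequality, and convergence from the weak law
of large numbers. The soundness argument also covers adaptively generated runs.
\end{abstract}

\section{Introduction}

Statistical model checking (SMC) draws conclusions about a probabilistic model
from $k$ simulation runs. When we ask for an expected reward, each run yields a
non-negative number for which often no upper bound is known. Samples alone then
cannot certify an upper bound on the expectation, because a rare and expensive
run may have been missed. They can, however, certify a lower bound. Budde,
Hartmanns, Meggendorfer, Weininger, and Wienh\"oft~\cite{BHMWW25} call such a
bound \emph{limit-PAC} if it holds at the prescribed confidence level for every
$k$ and becomes arbitrarily precise as $k$ grows. Their main
theorem~\cite[Thm.~1]{BHMWW25} establishes this property for the procedure
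DKW-$\EE$-Lower, which replaces the largest samples by zero before averaging.

The procedure is elementary, but its justification has relied on a much deeper
fact. The Dvoretzky-Kiefer-Wolfowitz inequality (DKW)~\cite{DKW56,Mas90}
confines the entire distribution function to a band around its empirical
counterpart. Budde et al.\ obtain soundness from this band. For convergence,
they introduce a bounding set, split an error integral, and estimate each part.

\paragraph{Our contribution} is a direct proof of their theorem
(Sec.~\ref{sec:proof}). We write the output of the procedure as a maximum of
truncated sample means, each with a linear penalty. One term of this maximum
suffices for convergence. For soundness, we scale the true mean to $1$ and show
that, whenever the output exceeds $1$, one fixed product of independent factors
with mean $1$ is large. By Markov's inequality, this is unlikely. The product
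has a parameter, which we read off from a tangent to the function $z/\ln(1+z)$.

\paragraph{Our focus} is on the theorem in its full generality: every
non-negative distribution with finite mean, every sample size, every confidence
level, and the original trimming fraction. Besides one-variable calculus, the
proof uses only Markov's inequality, monotone convergence, and the weak law of
large numbers for bounded variables.

\paragraph{Related proofs.}
Bounding a mean through a confidence band is due to Anderson~\cite{And69}.
Gat~\cite{Gat08} applies the idea to unbounded non-negative variables and
observes that essentially the same trimmed mean is consistent. The follow-up
work of Budde et al.~\cite{BHMWW25b} also argues via the DKW. Massart's proof of
the sharp constant~\cite{Mas90} is long. Reeve~\cite{Ree24} found a much shorter
one based on a reverse martingale, and Le Boudec~\cite{LeB26} has since
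presented a less technical one. Reeve's work is the closest to ours that we
know: our Lemma~\ref{lem:tangent} is in substance the inequality that results
from his saddle-point lemma and Pinsker's inequality, and he uses an equivalent
concavity property. Products of the kind we use are a standard means of testing
a non-negative mean~\cite{Kap87,WZ03,WR24}. What we add is the pointwise
comparison of the trimmed mean with a single such product, and a choice of its
parameter that needs no saddle point. We compare the arguments in
Sec.~\ref{sec:discussion}.

\section{Background}

Throughout, $X$ is a non-negative random variable with mean
$\mu=\EE(X)<\infty$ and cumulative distribution function (cdf) $F$. The samples
$X_1,\dots,X_k$ are independent copies of $X$, and $\hat F(x)$ is the fraction
of them that are at most $x$. The confidence level is $\gamma\in(0,1)$, and
$\delta=1-\gamma$.

\subsubsection{Properties.}
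In the motivating application, $X$ is the reward that a path of a discrete-time
Markov chain collects until it first visits a goal set $G$. Then $\mu$ is the
\emph{reachability reward} $E_{\diamond\,G}$. We do not use this structure.

\subsubsection{Lower bounds.}
The guarantee to be proved is the following~\cite[Def.~3]{BHMWW25}.

\begin{definition}\label{def:pac}
A procedure that computes a number $L_k$ from $X_1,\dots,X_k$ and $\gamma$
gives \emph{limit-PAC lower bounds} on $\mu$ if, for every $\gamma$,
\begin{enumerate}
\item[(i)] $\PP(L_k\le\mu)\ge\gamma$ for all $k\ge1$, and
\item[(ii)] for each $\varepsilon>0$ there is a $k_0$ with
$\PP(\mu-\varepsilon\le L_k\le\mu)\ge\gamma$ for all $k\ge k_0$.
\end{enumerate}
\end{definition}

DKW-$\EE$-Lower moves the top $\chi_k$ of the mass of the empirical distribution
to $0$ and returns the mean of the result, whose cdf on $[0,\infty)$ is
$\min\{1,\hat F+\chi_k\}$. In formulas,
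\begin{equation}\label{eq:def}
\chi_k=\sqrt{\frac{\ln(2/\delta)}{2k}},
\qquad
L_k=\int_0^\infty\bigl(1-\hat F(x)-\chi_k\bigr)^+\dd x,
\end{equation}
where $y^+=\max\{y,0\}$. This includes the cases where $k\chi_k$ is not an
integer and where $\chi_k\ge1$.

\section{Limit-PAC Lower Bounds without the DKW}\label{sec:proof}

The function $1-\hat F-\chi_k$ is non-increasing and eventually negative. The
integral of its positive part is therefore the largest of its integrals over
the intervals $[0,t]$. Sample $X_i$ contributes $\frac1k\min\{X_i,t\}$ to
$\int_0^t(1-\hat F(x))\dd x$, so
\begin{equation}\label{eq:max}
L_k=\max_{t\ge0}\Bigl(\frac1k\sum_{i=1}^k\min\{X_i,t\}-\chi_k t\Bigr).
\end{equation}
This identity is familiar from the study of conditional
value-at-risk~\cite{RU02}.

\subsection{One Parameter for All Thresholds}

For a fixed threshold $t$, Hoeffding's inequality would show that the
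corresponding term in Eq.~\ref{eq:max} rarely exceeds $\mu$. The difficulty is
that the maximising $t$ depends on the samples. We therefore look for one
statistic that detects an overestimate at every threshold. For $\mu=1$, our
candidate is
\begin{equation}\label{eq:product}
M=\prod_{i=1}^k\frac{1+\lambda X_i}{1+\lambda},
\end{equation}
where $\lambda>0$ must not depend on the samples.

\begin{example}
Suppose that a fraction $\chi_k+1/t$ of the samples equal $t$ and the others
are $0$. Then $L_k=1$, so the output is just about to overestimate, and
$\frac1k\ln M=(\chi_k+1/t)\ln(1+\lambda t)-\ln(1+\lambda)$. We want this to be
at least $2\chi_k^2$, that is $M\ge2/\delta$, whatever $t$ is.
\end{example}

\begin{lemma}\label{lem:tangent}
For every $\chi>0$ there is a $\lambda>0$ such that
\[
\Bigl(\chi+\frac1t\Bigr)\ln(1+\lambda t)\;\ge\;\ln(1+\lambda)+2\chi^2
\qquad\text{for all }t>0.
\]
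\end{lemma}

\begin{proof}
The function $z/\ln(1+z)=\int_0^1(1+z)^u\dd u$ is concave on $[0,\infty)$, being
an average of concave powers. It has positive derivative and value $1$ at $0$.
Its tangent at $z_0=\mathrm{e}^{4\chi}-1$ thus has positive slope and positive
intercept, and we can write it as $(\lambda+\chi z)/c$ with $\lambda,c>0$. The
function lies below this tangent, which means that
\[
\Bigl(\chi+\frac{\lambda}{z}\Bigr)\ln(1+z)\;\ge\;c
\qquad\text{for all }z>0,\text{ with equality at }z_0.
\]
Taking $z=\lambda t$, it remains to show that $c\ge\ln(1+\lambda)+2\chi^2$.

With $p=\lambda/z_0$, the equality at $z_0$ reads $c=4\chi^2+4\chi p$. We now
repeat a calculation of Hoeffding~\cite{Hoe63}. For $s\ge0$, let
$h(s)=\ln(1+p(\mathrm{e}^s-1))$. Then $h(0)=0$, $h'(0)=p$, and
$h''=h'(1-h')\le\frac14$, whether or not $p\le1$. Hence $h(s)\le ps+s^2/8$, and
\[
\ln(1+\lambda)=h(4\chi)\le4\chi p+2\chi^2=c-2\chi^2,
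\]
as required. \qed
\end{proof}

\subsection{Soundness and Convergence}

\begin{theorem}[Budde et al.]\label{thm:main}
If $X\ge0$ and $\mu=\EE(X)<\infty$, then the output $L_k$ of DKW-$\EE$-Lower
satisfies both conditions of Definition~\ref{def:pac}.
\end{theorem}

\begin{proof}
\emph{Condition (i).} We show that
\begin{equation}\label{eq:half}
\PP(L_k>\mu)\le\delta/2\qquad\text{for all }k\ge1.
\end{equation}
If $\mu=0$, then $L_k=0$ almost surely. Otherwise, dividing all samples by $\mu$
divides $L_k$ by $\mu$, so we may assume $\mu=1$. Take $\lambda$ from
Lemma~\ref{lem:tangent} for $\chi=\chi_k$, and define $M$ by
Eq.~\ref{eq:product}. By independence, $\EE(M)=1$.

Suppose that $L_k>1$. By Eq.~\ref{eq:max}, some $t>0$ satisfies
$\frac1k\sum_i\min\{X_i/t,1\}>\chi_k+1/t$. The function
$x\mapsto\ln(1+\lambda x)$ is concave, increasing, and zero at $0$, so
\begin{equation}\label{eq:chord}
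\ln(1+\lambda x)\ge\min\{x/t,1\}\,\ln(1+\lambda t)\qquad\text{for all }x\ge0.
\end{equation}
Averaging over the samples and applying the lemma, we get
\[
\frac1k\sum_{i=1}^k\ln(1+\lambda X_i)
\;\ge\;\Bigl(\chi_k+\frac1t\Bigr)\ln(1+\lambda t)
\;\ge\;\ln(1+\lambda)+2\chi_k^2 .
\]
Thus $L_k>1$ implies $M\ge\mathrm{e}^{2k\chi_k^2}=2/\delta$. By Markov's
inequality, this has probability at most $\delta/2$.

\smallskip\noindent
\emph{Condition (ii).} By monotone convergence, we can fix a $t$ with
$\EE(\min\{X,t\})>\mu-\varepsilon$. Eq.~\ref{eq:max}, the weak law of large
numbers, and $\chi_k\to0$ give
\[
L_k\;\ge\;\frac1k\sum_{i=1}^k\min\{X_i,t\}-\chi_k t
\;\longrightarrow\;\EE(\min\{X,t\})\quad\text{in probability.}
\]
So $\PP(L_k<\mu-\varepsilon)\le\delta/2$ for all $k$ from some $k_0$ on. Together
with Eq.~\ref{eq:half}, this yields
$\PP(\mu-\varepsilon\le L_k\le\mu)\ge1-\delta=\gamma$ for all $k\ge k_0$. \qed
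\end{proof}

In particular, the theorem applies to every finite reachability reward
$E_{\diamond\,G}$. Since condition (i) used independence only to compute
$\EE(M)$, we also obtain soundness for dependent samples.

\begin{corollary}\label{cor:adaptive}
Let $m>0$, and let $X_1,\dots,X_k$ be any non-negative random variables with
$\EE(X_i\mid X_1,\dots,X_{i-1})\le m$ almost surely for each $i$. Then
$\PP(L_k>m)\le\delta/2$.
\end{corollary}

\begin{proof}
Scale to $m=1$. Each factor of $M$ has conditional expectation at most $1$ given
the earlier samples, so $\EE(M)\le1$. The implication from $L_k>1$ to
$M\ge2/\delta$ is deterministic, and Markov's inequality applies as before. \qed
\end{proof}

For example, a tool that simulates a Markov decision process may choose the
scheduler for each run by learning from the earlier runs. For fixed $k$, the
value $L_k$ is still a sound lower bound on the maximal expected reward, although
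the samples need not have a common cdf to which the DKW could be applied.

\begin{remark}
No quantitative information is lost. Hoeffding's inequality~\cite{Hoe63} says
that the average of $k$ independent $[0,t]$-valued variables falls more than
$t\chi$ below its expectation with probability at most $\mathrm{e}^{-2k\chi^2}$.
Using it in place of the weak law shows that, for each fixed $t>0$,
\[
\PP\bigl(\mu-\EE((X-t)^+)-2t\chi_k\le L_k\le\mu\bigr)\ge\gamma .
\]
If $\EE((X-t)^+)\le\varepsilon/2$, then condition (ii) thus holds as soon as
$2t\chi_k\le\varepsilon/2$. This is the threshold on $k$ in the original proof.
\end{remark}

\subsection{Discussion}\label{sec:discussion}

\paragraph{Taking the DKW for granted.}
The DKW states that $|\hat F-F|\le\chi_k$ everywhere with probability at least
$\gamma$. A reader content to cite it can shorten the original argument, too. On
that event, Eq.~\ref{eq:def} gives
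\[
\int_0^\infty\bigl(1-F(x)-2\chi_k\bigr)^+\dd x
\;\le\;L_k\;\le\;\int_0^\infty\bigl(1-F(x)\bigr)\dd x=\mu,
\]
and the left side tends to $\mu$ by monotone convergence. This proves both
conditions, but leaves all of the difficulty inside the citation. A comparison
of complete proofs has to include a proof of the DKW.

\paragraph{Proving the DKW first.}
Reeve's proof~\cite{Ree24}, which also yields local refinements of the DKW, has
a probabilistic and an analytic half. The first constructs a reverse martingale
indexed by the threshold and applies Doob's maximal inequality. In our proof,
Eq.~\ref{eq:chord} and Markov's inequality take its place. The second finds a
saddle point by implicit-function and intermediate-value arguments, and then
bounds a relative entropy. We avoid this search by prescribing the point of
tangency $\mathrm{e}^{4\chi}-1$ and letting the tangent determine $\lambda$.

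Of Le Boudec's paper~\cite{LeB26} we have seen only the opening of the abstract,
so we make no line-by-line comparison and claim no priority over it for
Lemma~\ref{lem:tangent}. The main saving does not depend on how that lemma is
proved. Any route through the DKW has to control the supremum of the empirical
process, whereas our soundness proof computes the expectation of one product of
independent factors.

\paragraph{Choosing the parameter from the samples.}
Ming et al.~\cite{MRSWW26} and Zhu and Duchi~\cite{ZD26} recently proved a
conjecture of Wang and Zhao~\cite{WZ03}: for independent non-negative samples
with mean $1$, even $\PP(\sup_{\lambda>0}M\ge x)\le1/x$ holds for all $x>0$. With
this result, $\lambda$ could depend on $t$. That would save only the tangent in
Lemma~\ref{lem:tangent}, at the price of a new maximal inequality. It would also
not give Corollary~\ref{cor:adaptive}, under whose assumptions that inequality
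can fail~\cite[Ex.~3.4]{MRSWW26}.

\section{Conclusion}

We proved that DKW-$\EE$-Lower gives limit-PAC lower bounds without using the
inequality after which it is named. Once its output is written as a maximum over
truncation thresholds, one product handles all thresholds for soundness, and one
threshold is enough for convergence. The procedure is unchanged, so the guarantee
for adaptively generated runs applies to it as it stands. The DKW remains the
natural tool when a band for the whole cdf is wanted, for instance to bound many
quantiles at once~\cite{BHMWW25b}.

\end{document}
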